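\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}

\title{A sharp high-dimensional delta method for the Wishart distribution,\\
with applications to normalizing transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d\times d$ Wishart matrix $W$ with $\nu$ degrees of freedom is close to normal in total variation exactly when $d^3\ll\nu$. Most procedures, however, use some number $n$ of linear functionals of a transformed matrix $f(W/\nu)$. For integer $\nu$, we prove that any $n$ such functionals are within $Cn^{3/4}/\sqrt{\nu}$ of a normal vector in total variation, and that this rate is optimal. If $f$ is the identity, then $C$ is universal and there is no condition on $d$ or on the scale matrix. If $f$ is smooth and compactly supported, then $d$ may be proportional to $\nu$, provided that the scale matrix is bounded and the covariance of the functionals is uniformly nondegenerate. This covers the inverse, the logarithm and the powers of $W$ when the scale matrix and its inverse are bounded and $d/\nu$ stays below a constant less than one. In that case, and for $n\le\nu^{2-\varepsilon}$, finitely many cumulant tensors determine the distance to normality, up to constant factors and a polynomially small error.

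As an application, the matrix cube root is approximately normal for $d^2\ll\nu$ when the scale matrix is scalar. In contrast, if $d\ll\nu$ and the limiting spectrum of a well-conditioned scale matrix contains an interval, then no fixed smooth $f$ with nonvanishing derivative improves on the condition $d^3\ll\nu$. We also bound the Le Cam distance from any linear concentration model to a normal experiment.
\end{abstract}

\noindent\textit{Keywords:} cumulants, delta method, Edgeworth expansion, Malliavin calculus, normal approximation, total variation, Wilson--Hilferty transformation, Wishart distribution.

\noindent\textit{2020 MSC:} Primary 62E20; Secondary 62H10, 60B20, 60H07, 62B15.

\section{Introduction}\label{sec:intro}

Write $\mathcal{S}^d$ for the real symmetric $d\times d$ matrices, with inner product $\tr(AB)$. Let $S\in\mathcal{S}^d$ be positive definite, let $\nu\ge1$ be an integer, and let $X$ be a $d\times\nu$ matrix of independent standard normal variables. Then
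\begin{equation}\label{eq:W}
W=S^{1/2}XX^\top S^{1/2}\sim\mathrm{Wishart}_d(\nu,S),\qquad \hS=W/\nu,
\end{equation}
where $\nu<d$ is allowed. A function $f:\R\to\R$ acts on $\mathcal{S}^d$ through the eigenvalues. Given orthonormal $A_1,\dots,A_n\in\mathcal{S}^d$, we study the vector
\begin{equation}\label{eq:Y}
Y=\big(\sqrt{\nu}\,\tr(A_if(\hS))\big)_{1\le i\le n}.
\end{equation}
Up to a linear change of coordinates, every linear image of $f(\hS)$ has this form. Examples include any set of entries of the sample precision matrix, the sufficient statistic of a Gaussian graphical model, and the whole matrix $\log\hS$.

The untransformed matrix is well understood. It is asymptotically normal in total variation if and only if $d^3/\nu\to0$, see \cite{BDER,JL}. The critical window is described in \cite{RR} and the regimes beyond it in \cite{CW}. Ouimet \cite{Ouimet} expanded the ratio of the Wishart density to the matching symmetric matrix-variate normal density and deduced the bound $Cd^{3/2}/\sqrt\nu$. A nonasymptotic version of that bound is in \cite{Meyer}, and Wasserstein bounds are in \cite{GO,Mikulincer,NZ}. Closest to our work, Brennan, Bresler and Huang \cite{BBH} treated sets of off-diagonal entries of $W$ for $S=I_d$. Their conditions involve counts of triangles, four-cycles and other small subgraphs.

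Much less is known after a transformation. Chatterjee's second order Poincar\'e inequality \cite{Chatterjee} controls a single statistic in total variation, and \cite{Koltchinskii,ORS} treat a fixed number of functionals of $f(\hS)$. A growing number of functionals of an invariant random matrix is considered in \cite{MM}, in Wasserstein distance. The usual multivariate Malliavin--Stein argument, as in \cite{NPR}, bounds the fluctuations of all $n^2$ inner products of the gradients of the coordinates. In general it cannot give better than $n/\sqrt\nu$, which is the size of those fluctuations already for $n$ entries in one row of $W$. Finally, after Corollary~1 of \cite{Ouimet}, the problem is raised of expanding the density of a transformed Wishart matrix around its normal limit, and of finding suitable conditions on the transformation.

We solve a high-dimensional form of this problem, with an expansion that holds in total variation rather than pointwise (Theorem~\ref{thm:main}). Its simplest consequence is that $Y$ is approximately normal as soon as
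\[
n^{3/2}\ll\nu,
\]
under the conditions listed in Section~\ref{sec:main}. For the whole matrix we have $n\asymp d^2$ and recover $d^3\ll\nu$. Thus the classical threshold is one case of a law that depends only on the number of functionals and remains valid when $d$ is proportional to $\nu$. To our knowledge, this is new even for general linear functionals of $W$ itself.

The exponent has a simple explanation. A trilinear form on $\R^n$ that is bounded by $1$ on unit vectors can have Hilbert--Schmidt norm of order $n$. The derivatives of matrix functions, however, are built from traces of products, and for those the norm is at most $n^{3/4}$. This is a matrix analogue of the fact that a graph with $n$ edges has $O(n^{3/2})$ triangles, see \cite{Rivin}. We express it through a norm on multilinear forms that is stable under the operations of Gaussian analysis. Bounds on derivatives in this norm are the condition that we place on a general transformation (Theorem~\ref{thm:general}).

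The other ingredients are known. We use the iterated kernels of Nourdin and Peccati \cite{NPcum}. As they did in dimension one \cite{NPopt}, we combine these kernels with Malliavin integration by parts. We also use the Ornstein--Uhlenbeck interpolation, in the spirit of \cite{Fathi,LNP}.

Section~\ref{sec:main} states the main results. Section~\ref{sec:app} applies them to normalizing transformations and to Le Cam distances. The proofs are in Section~\ref{sec:proofs}, and supporting lemmas are in Appendix~\ref{sec:tech}.

\begin{remark}[Notation]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm of a vector, matrix or tensor. The Schatten $4$-norm is $\|M\|_4=\{\tr((M^\top M)^2)\}^{1/4}$. Tensors are identified with multilinear forms. The standard normal law on $\R^n$ is $\gamma_n$, its density is $\phi$, and $H_r=(-1)^r\nabla^r\phi/\phi$ is the Hermite tensor of order $r$. The total mass $|\mu|(\R^n)$ of a signed measure is $\|\mu\|_{\mathrm{var}}$. The total variation distance between two laws is half the mass of their difference.

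The positive constants $c,C$ may change from line to line. They depend only on the quantities declared fixed, and never on $d$, $n$, $\nu$, $S$ or the $A_i$.
\end{remark}

\section{Main result}\label{sec:main}

Fix $f$ and a number $b\ge2$, and put $J=[1/(16b^3),\,9b]$. We work in any one of three settings.
\begin{itemize}
\item[(I)] $f(x)=x$, while $d$ and $S$ are arbitrary.
\item[(II)] $f\in C_c^\infty(\R)$, $d\le b\nu$, $\|S\|\le b$, and $\Var(Y)\succeq b^{-1}I_n$.
\item[(III)] $f\in C_c^\infty(\R)$, $f'$ does not vanish on $J$, $d\le(1-1/b)\nu$, and $b^{-1}I_d\preceq S\preceq bI_d$.
\end{itemize}

\begin{remark}\label{rem:trunc}
Under the conditions on $d$ and $S$ in (III), the spectrum of $\hS$ lies in $J$ with probability at least $1-2e^{-\nu/(32b^2)}$. This follows from the bounds on the extreme singular values of $X$ in \cite[Theorem~II.13]{DS}. To treat $\log x$ or $x^p$ with $p\neq0$, we replace the function by a compactly supported one that agrees with it on $J$. The statistic changes only on an event of exponentially small probability, and all moments below then refer to the modified statistic.
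\end{remark}

The matrix $\Var(Y)$ is invertible in each setting. Let $F=\Var(Y)^{-1/2}(Y-\EE Y)$, and let $\kappa_r$ be the $r$-th cumulant tensor of $F$. Denote by $\Delta(Y)$ the total variation distance from $Y$ to the normal law with the same mean and covariance. Denote by $\Delta_*(Y)$ its distance to the set of all normal laws. For an integer $K\ge2$, put
\begin{equation}\label{eq:defs}
\rho_r=n^{r/4}\nu^{1-r/2},\qquad
\Lambda_K=\sum_{r=3}^K\|\kappa_r\|_2,\qquad
\Pi_K=\sum_{r=3}^K\frac{\langle\kappa_r,H_r\rangle}{r!},
\end{equation}
where empty sums are zero.

\begin{theorem}\label{thm:main}
Fix $K\ge2$. There are constants $c,C$, depending only on $K$, $f$ and $b$ (only on $K$ in setting {\rm(I)}), such that the following holds for every $n$ in setting {\rm(III)}, and for $n\le c\nu$ in settings {\rm(I)} and {\rm(II)}. The cumulants satisfy
\begin{equation}\label{eq:cum}
\|\kappa_r\|_2\le C\rho_r,\qquad 3\le r\le K,
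\end{equation}
and the law of $F$ has the expansion
\begin{equation}\label{eq:edge}
\big\|\mathrm{Law}(F)-(1+\Pi_K)\gamma_n\big\|_{\mathrm{var}}\le C(\Lambda_K^2+\rho_{K+1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
c\min\{1,\Lambda_K\}-C\rho_{K+1}\ \le\ \Delta_*(Y)\ \le\ \Delta(Y)\ \le\ C(\Lambda_K+\rho_{K+1}).
\end{equation}
\end{theorem}

Take $K=2$, and observe that $n^{3/4}/\sqrt\nu\ge\sqrt c$ when $n>c\nu$. This gives a bound with no restriction on $n$.

\begin{corollary}\label{cor:law}
In each of the settings {\rm(I)--(III)}, and for every $n$,
\[
\Delta(Y)\le\frac{Cn^{3/4}}{\sqrt\nu}.
\]
In setting {\rm(I)}, the constant $C$ is universal.
\end{corollary}

The rate is attained by principal submatrices, see Remark~\ref{rem:sharp}. Larger values of $K$ describe what happens beyond $n\asymp\nu^{2/3}$. Since $\rho_4=n/\nu$, the choice $K=3$ shows that, for $n=o(\nu)$,
\[
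\Delta(Y)\to0\quad\Longleftrightarrow\quad\|\kappa_3\|_2\to0 .
\]
If $n\le\nu^{2-\varepsilon}$, then $\rho_{K+1}\le\nu^{1-\varepsilon(K+1)/4}$. In setting (III), it follows that $\Delta(Y)\to0$ if and only if $\Lambda_K\to0$, for any fixed $K\ge\max\{3,4/\varepsilon\}$.

\begin{remark}
The approximating law has the exact mean and covariance of $Y$. The first order values given by the classical delta method are inadequate when $d\asymp\nu$, as the formula $\EE[\hS^{-1}]=\nu S^{-1}/(\nu-d-1)$ shows.
\end{remark}

Theorem~\ref{thm:main} follows from a statement about general smooth functions of a normal vector, which needs one definition. Let $T$ be an $m$-linear form on a product $E_1\times\dots\times E_m$ of Euclidean spaces. Choose an index $i$, and for each $j\ne i$ choose a linear map $M_j:\R^{N_j}\to E_j$, with $N_j$ arbitrary. Inserting these maps in $T$ defines a linear map
\[
T_i(M):\bigotimes_{j\ne i}\R^{N_j}\longrightarrow E_i .
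\]
Let $\dn{T}$ be the least number such that
\begin{equation}\label{eq:diamond}
\|T_i(M)\|_4\le\dn{T}\prod_{j\ne i}\|M_j\|_4
\end{equation}
for all these choices. This is a norm. It is the Euclidean norm for $m=1$ and the operator norm for $m=2$.

Now let $F:\R^N\to\R^n$ be smooth, with derivatives of polynomial growth. Let $X,G_1,G_2,\dots$ be independent standard normal vectors in $\R^N$. We view $D^{j+k}F(X)[G_1,\dots,G_k]$ as a $(j+1)$-linear form on $\R^n\times(\R^N)^j$. The Malliavin matrix of $F$ is the $n\times n$ matrix $\sigma=DF\,DF^\top$. For a parameter $\nu\ge1$ and constants $L_{j,k}$ and $a\in(0,1]$, consider the conditions
\begin{gather}
\Big\|\,\dn{D^{j+k}F(X)[G_1,\dots,G_k]}\Big\|_{L^p}\le L_{j,k}\Big(1+\frac p\nu\Big)^{k+1}\nu^{-(j-1)/2},
\quad j\ge1,\ k\ge0,\ p\ge1,\tag{H}\label{eq:H}\\
\PP\big(\lambda_{\min}(\sigma(X))<a\big)\le a^{-1}e^{-a\nu}.\tag{N}\label{eq:N}
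\end{gather}

\begin{theorem}\label{thm:general}
Suppose that $Y=F(X)$ has mean zero and covariance $I_n$, that $n\le\nu^2$, and that \eqref{eq:H} and \eqref{eq:N} hold. Then \eqref{eq:cum}--\eqref{eq:two} hold, with constants depending only on $K$, $a$ and $(L_{j,k})$. If $n\le c\nu$ for a small enough $c$ depending on $(L_{j,k})$, then \eqref{eq:N} need not be assumed.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Normalizing transformations}

Wilson and Hilferty \cite{WH} observed that the cube root of a chi-square variable is much closer to normal than the variable itself. We ask when a function of a Wishart matrix can be normal beyond $d^3\asymp\nu$. Let $f[x,y]$ and $f[x,y,z]$ be the divided differences of $f$, extended by continuity, and define
\[
\tau_f(x,y,z)=1+f[x,y,z]\left(\frac{x}{f[y,z]}+\frac{y}{f[x,z]}+\frac{z}{f[x,y]}\right),\qquad x,y,z\in J .
\]

\begin{theorem}\label{thm:block}
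In setting {\rm(III)}, choose coordinates in which $S=\mathrm{diag}(s_1,\dots,s_d)$. Let $Y$ consist of the entries of the principal submatrix of $f(\hS)$ indexed by a set $\mathcal I$ of size $k$. Put
\[
\mathfrak s=\Big\{\frac1\nu\sum_{i,j,l\in\mathcal I}\tau_f(s_i,s_j,s_l)^2\Big\}^{1/2},\qquad
\eta=\frac{k^{3/2}d^{1/2}}{\nu}.
\]
Then
\[
c\min\{1,\mathfrak s\}-C\eta\le\Delta_*(Y)\le\Delta(Y)\le C(\mathfrak s+\eta).
\]
\end{theorem}

\begin{remark}[Optimality of Corollary~\ref{cor:law}]\label{rem:sharp}
Let $S=I_d$, and suppose that $\tau_f(1,1,1)=1+3f''(1)/(2f'(1))$ is nonzero. This holds for the identity, the inverse and the logarithm. Then $\mathfrak s\asymp k^{3/2}/\sqrt\nu$ and $\eta/\mathfrak s\asymp\sqrt{d/\nu}$. If $d/\nu$ is below a small constant and $k\le\min\{d,\nu^{1/3}\}$, we obtain $\Delta_*(Y)\ge cn^{3/4}/\sqrt\nu$, where $n=k(k+1)/2$.
\end{remark}

\begin{corollary}\label{cor:WH}
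Assume setting {\rm(III)}.
\begin{itemize}
\item[\rm(a)] If $S$ is a multiple of $I_d$ and $f(x)=x^{1/3}$ on $J$, then $\Delta(f(\hS))\le Cd^2/\nu$.
\item[\rm(b)] Let $d\to\infty$ and $d/\nu\to0$. Suppose that the empirical spectral distribution of $S$ converges weakly to a law whose support contains an open interval. Then, for every fixed $f$ allowed in {\rm(III)}, each of $\Delta(f(\hS))$ and $\Delta_*(f(\hS))$ tends to zero if and only if $d^3/\nu\to0$.
\end{itemize}
\end{corollary}

The Wilson--Hilferty exponent therefore remains the right one in high dimension when the scale matrix is scalar. Part (b) shows that no fixed spectral function brings a comparable gain for general scale matrices. It makes no claim about other maps, such as the Cholesky factorization.

\subsection{Le Cam distance for linear concentration models}

Let $\mathcal V\subseteq\mathcal S^d$ be a subspace with orthonormal basis $A_1,\dots,A_n$. Consider the experiment in which we observe $\nu$ independent $\mathcal N_d(0,S)$ vectors, and $S$ ranges over all positive definite matrices with $S^{-1}\in\mathcal V$. Gaussian graphical models have this form, with $n$ equal to the number of vertices plus the number of edges.

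The vector $Y$ of setting (I) is sufficient, by the factorization criterion. Since Corollary~\ref{cor:law} is uniform in $S$, we obtain a global comparison of experiments.

\begin{corollary}
The Le Cam distance between this experiment and the one that observes an $n$-dimensional normal vector with mean $(\sqrt\nu\tr(A_iS))_i$ and covariance $(2\tr(A_iSA_jS))_{i,j}$ is at most $Cn^{3/4}/\sqrt\nu$, where $C$ is universal.
\end{corollary}

\section{Proofs}\label{sec:proofs}

A \emph{field} is a smooth function on $\R^N$, with derivatives of polynomial growth and values in a finite-dimensional normed space. Inside expectations, fields are evaluated at $X$. We say that a field $T$ \emph{has size} $\alpha$ if, for all $k\ge0$ and $p\ge1$, the norm of
\[
D^kT(X)[G_1,\dots,G_k]
\]
is at most $C_{k,p}\,\alpha$ in $L^p$. The constants $C_{k,p}$ must not depend on $N$, $n$ or $\nu$. For tensors, we speak of $\diamond$-size or Euclidean size according to the norm used.

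Let $P_t$ and $Q_t$ be the Ornstein--Uhlenbeck semigroups on $\R^N$ and $\R^n$, and put $\mathcal R=\int_0^\infty e^{-t}P_t\,\rd t$. We use the classical covariance identity
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\varphi,\psi)=\EE\langle\mathcal RD\varphi,D\psi\rangle .
\end{equation}
The contraction of two forms $T$ and $U$ along one argument of each is denoted by $T\bullet U$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
The last assertion is Lemma~\ref{lem:nondeg}. Write $\rho=\rho_{K+1}$, $\Lambda=\Lambda_K$ and $\Pi=\Pi_K$.

\medskip\noindent\emph{Step 1: the iterated kernels.}
Call a field $T$ of $m$-linear forms, $m\ge2$, \emph{regular} if $D^jT$ has $\diamond$-size $\nu^{1-(m+j)/2}$ for every $j\ge0$. Here $D^jT$ is viewed as an $(m+j)$-linear form. By \eqref{eq:H}, the field $DF$ is regular.

Regularity is clearly preserved by $D$. It is preserved by $\mathcal R$ because of Lemma~\ref{lem:size}(b) and the relation $D^jP_t=e^{-jt}P_tD^j$. It is also preserved by contraction. Indeed, let $T$ and $U$ be regular, with $m$ and $m'$ arguments. Up to the order of the arguments, $D^j(T\bullet U)$ is a sum of terms $D^iT\bullet D^{j-i}U$. By Lemmas~\ref{lem:diamond}(a) and~\ref{lem:size}(a), each term has $\diamond$-size $\nu^{2-(m+m'+j)/2}$. This is the required size for a form with $m+m'-2$ arguments.

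Following \cite{NPcum}, define
\[
\Gamma_1=F,\qquad \Gamma_{r+1}=(\mathcal RD\Gamma_r)\bullet DF,
\]
where the two arguments in $\R^N$ are contracted. For $r\ge2$, $\Gamma_r$ is a regular field of $r$-linear forms on $\R^n$. Lemma~\ref{lem:diamond}(b) then shows that
\begin{equation}\label{eq:Gamma}
\Gamma_r\text{ has Euclidean size }\rho_r,\qquad r\ge2 .
\end{equation}
The scalar formula of \cite{NPcum} states that the $r$-th cumulant of $\langle\theta,F\rangle$ equals $(r-1)!\,\EE\,\Gamma_r(\theta,\dots,\theta)$. Hence $\kappa_r$ is $(r-1)!$ times the symmetrization of $\EE\Gamma_r$, and \eqref{eq:cum} follows.

\medskip\noindent\emph{Step 2: a localized Stein identity.}
On $\mathcal S^n$, convolve the indicator of $\{\lambda_{\min}\ge a/2\}$ with a product of smooth probability densities, one for each entry on or above the diagonal. Take each density to be a fixed bump rescaled to $[-a/(4n),a/(4n)]$, so that the perturbation has operator norm at most $a/4$. The resulting function $\zeta$ takes values in $[0,1]$. It vanishes when $\lambda_{\min}<a/4$ and equals one when $\lambda_{\min}\ge3a/4$. Its $k$-th derivative, in directions of operator norm one, is at most $C_kn^{3k}$.

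Put $\chi=\zeta(\sigma)$. The field $\sigma$ has size $1$ in operator norm, and $n\le\nu^2$. By the chain rule, the Cauchy--Schwarz inequality and \eqref{eq:N}, the field $1-\chi$ has size $\nu^{-K}$. By Lemma~\ref{lem:size}(c), so does $D\chi$. Define
\[
B_r=(\mathcal RD\Gamma_r)\bullet D\chi\quad(1\le r\le K),\qquad B_{K+1}=\chi\,\Gamma_{K+1}.
\]
For $r\le K$, Lemma~\ref{lem:diamond} shows that $B_r$ has Euclidean size $n^{r/4}\nu^{-K}\le\rho$. By \eqref{eq:Gamma}, $B_{K+1}$ has Euclidean size $\rho$ as well. All these fields vanish where $\lambda_{\min}(\sigma)<a/4$.

Let $g:\R^n\to\R$ be smooth and bounded, with bounded derivatives. Applying \eqref{eq:cov} to the entries of $\Gamma_r$ and of $\chi\nabla^rg(F)$ gives, for $r\le K$,
\[
\EE[\chi\langle\Gamma_r,\nabla^rg(F)\rangle]
=\EE[\chi\langle\EE\Gamma_r,\nabla^rg(F)\rangle]
+\EE[\chi\langle\Gamma_{r+1},\nabla^{r+1}g(F)\rangle]
+\EE\langle B_r,\nabla^rg(F)\rangle .
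\]
Sum over $r$, and use $\kappa_1=0$, $\kappa_2=I_n$ and the symmetry of $\nabla^rg$. With $\mathcal Lg(y)=\tr\nabla^2g(y)-\langle y,\nabla g(y)\rangle$, we obtain
\[
-\EE[\chi\,\mathcal Lg(F)]=\sum_{r=3}^K\frac{\EE\langle\chi\kappa_r,\nabla^rg(F)\rangle}{(r-1)!}+\sum_{r=1}^{K+1}\EE\langle B_r,\nabla^rg(F)\rangle .
\]
Put $\mathcal E(g)=\EE[\chi\{g(F)-\gamma_n(g)\}]$. Since $g-\gamma_n(g)=-\int_0^\infty\mathcal LQ_sg\,\rd s$, it follows that
\begin{equation}\label{eq:stein}
\mathcal E(g)=\int_0^\infty\Big\{\sum_{r=3}^K\frac{\EE\langle\chi\kappa_r,\nabla^rQ_sg(F)\rangle}{(r-1)!}+\sum_{r=1}^{K+1}\EE\langle B_r,\nabla^rQ_sg(F)\rangle\Big\}\rd s .
\end{equation}

\medskip\noindent\emph{Step 3: proof of \eqref{eq:edge}.}
By orthogonality of the Hermite tensors,
\begin{equation}\label{eq:Pi}
\|\Pi\|_{L^2(\gamma_n)}^2=\sum_{r=3}^K\frac{\|\kappa_r\|_2^2}{r!}.
\end{equation}
The left side of \eqref{eq:edge} is therefore at most $2+\Lambda$, so we may assume that $\rho\le1$.

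Let $h\in C_c^\infty(\R^n)$ with $|h|\le1$, and put $g_{r,t}=\langle\kappa_r,\nabla^rQ_th\rangle$. Apply \eqref{eq:stein} to $h$, and bound the terms containing $B_r$ by Lemma~\ref{lem:ibp}. This gives
\begin{equation}\label{eq:first}
\Big|\mathcal E(h)-\sum_{r=3}^K\frac1{(r-1)!}\int_0^\infty\EE[\chi\,g_{r,t}(F)]\,\rd t\Big|\le C\rho .
\end{equation}
Next, apply \eqref{eq:stein} to $g_{r,t}$. For a tensor $T$ of order $k\ge1$, the relation $\nabla Q_s=e^{-s}Q_s\nabla$ gives
\[
\langle T,\nabla^kQ_sg_{r,t}\rangle=e^{rs}\langle T\otimes\kappa_r,\nabla^{k+r}Q_{t+s}h\rangle .
\]
Each field $T$ occurring in \eqref{eq:stein} has Euclidean size $\Lambda+\rho$ and vanishes where $\lambda_{\min}(\sigma)<a/4$. By Lemma~\ref{lem:ibp}, the corresponding expectation is at most $C\Lambda(\Lambda+\rho)e^{-(k+r)t-ks}$ in absolute value. Integrating in $s$ yields
\[
|\mathcal E(g_{r,t})|\le C\Lambda(\Lambda+\rho)e^{-t}.
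\]
Gaussian integration by parts gives $\gamma_n(g_{r,t})=e^{-rt}\gamma_n(h\langle\kappa_r,H_r\rangle)$. Substituting the last two facts in \eqref{eq:first}, we find
\[
\big|\EE[\chi h(F)]-\EE[\chi]\,\gamma_n(h(1+\Pi))\big|\le C(\rho+\Lambda^2+\Lambda\rho).
\]
Replacing $\chi$ by $1$ costs at most $C\rho(1+\Lambda)$, and $\Lambda\rho\le\Lambda^2+\rho$. The supremum over $h$ now gives \eqref{eq:edge}.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:two}.}
The upper bound follows from \eqref{eq:edge}, \eqref{eq:Pi} and $\Delta(Y)\le1$.

For the lower bound we use Gaussian hypercontractivity: a polynomial $q$ of degree at most $\ell$ satisfies $\|q\|_{L^m}\le(m-1)^{\ell/2}\|q\|_{L^2}$ for $m\ge2$. By the Paley--Zygmund inequality, $|q|\ge\|q\|_{L^2}/2$ on a set of $\gamma_n$-measure at least $c_\ell>0$.

Suppose first that $\Lambda\le\Lambda_0$, a small constant to be chosen. Let $\mu$ be a normal law at total variation distance $\delta$ from the law of $F$. We may assume that $\rho\le\Lambda$ and $\delta\le\Lambda$, since otherwise the desired inequality for $\delta$ is immediate. The upper bound gives $\|\mu-\gamma_n\|_{\mathrm{var}}\le C\Lambda$. For small $\Lambda_0$, the law $\mu$ is therefore nonsingular, and $\mu=e^q\gamma_n$ with $q$ of degree at most two.

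Since $\|e^q-1\|_{L^1}\le C\Lambda$, the Paley--Zygmund bound forces $\|q\|_{L^2}\le C\Lambda$. Hence
\[
\|e^q-1-q\|_{L^1}\le\sum_{m\ge2}\frac{(Cm\Lambda)^m}{m!}\le C\Lambda^2 .
\]
The polynomials $\Pi$ and $q$ are orthogonal, so $\|\Pi-q\|_{L^1}\ge c\|\Pi-q\|_{L^2}\ge c\Lambda$. By \eqref{eq:edge}, we get $2\delta\ge c\Lambda-C(\Lambda^2+\rho)$. For $\Lambda_0$ small enough, this proves $\Delta_*(Y)\ge c\Lambda-C\rho$.

Now suppose that $\Lambda>\Lambda_0$. Let $Z\sim\gamma_n$ be independent of $X$, and put
\[
F_u=uF(X)+\sqrt{1-u^2}\,Z,\qquad 0\le u\le1 .
\]
As a function of $(X,Z)$, this vector satisfies \eqref{eq:H} uniformly in $u$. It also satisfies \eqref{eq:N}, since its Malliavin matrix is $u^2\sigma+(1-u^2)I_n$. We choose $\Lambda_0$ above so that it works for this whole family. The cumulants of $F_u$ of order $r\ge3$ are $u^r\kappa_r$, so for some $u$ their norms add up to $\Lambda_0$. The passage from $F$ to $F_u$ is a Markov kernel that maps normal laws to normal laws. Therefore $\Delta_*(Y)\ge\Delta_*(F_u)\ge c\Lambda_0-C\rho$.
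\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We check the assumptions of Theorem~\ref{thm:general}, with $\R^N$ the space of $d\times\nu$ matrices. Write $A_\theta=\sum_i\theta_iA_i$ and $Y_\theta=\langle\theta,Y\rangle$.

\medskip\noindent\emph{Setting \rm(I).}
An invertible linear change of $Y$ only rotates $F$. We may therefore replace the $A_i$ by an orthonormal basis of the span of the matrices $S^{1/2}A_iS^{1/2}$, and take $S=I_d$. Then
\[
\langle\theta,F\rangle=\frac{\tr(A_\theta(XX^\top-\nu I_d))}{\sqrt{2\nu}},\qquad
D^2F(\theta,v,w)=\sqrt{2/\nu}\,\tr(A_\theta vw^\top).
\]
Lemma~\ref{lem:diamond}(c) gives $\dn{D^2F}\le\sqrt{2/\nu}$, and all higher derivatives vanish. Both $\|DF(X)\|$ and $\|D^2F[G_1]\|$ are distributed as
\[
\sqrt{2/\nu}\,\sup_{\|\theta\|_2=1}\|A_\theta X\|_2 .
\]
For each unit $\theta$, the function $\|A_\theta X\|_2$ is $1$-Lipschitz and has mean at most $\sqrt\nu$. Gaussian concentration and a $1/2$-net with at most $5^n$ points bound the $L^p$ norm of the supremum by $C(\sqrt\nu+\sqrt n+\sqrt p)$. Thus \eqref{eq:H} holds with universal constants when $n\le\nu$.

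\medskip\noindent\emph{Setting \rm(II).}
Put $\varphi(x)=f(x^2)$, so that $\varphi\in C_c^\infty(\R)$, and define the linear map
\[
\mathsf H(X)=\frac1{\sqrt\nu}\begin{pmatrix}0&S^{1/2}X\\X^\top S^{1/2}&0\end{pmatrix}.
\]
The upper left block of $\varphi(\mathsf H(X))$ is $f(\hS)$. We also have
\[
\|\mathsf H(v)\|_2\le\sqrt{2b/\nu}\,\|v\|_2,\qquad \|\mathsf H(v)\|\le\sqrt{b/\nu}\,\|v\| .
\]
Lemmas~\ref{lem:matrix} and~\ref{lem:diamond}(a) therefore give
\[
\dn{D^{j+k}Y[G_1,\dots,G_k]}\le C_{j,k}\,\nu^{-(j-1)/2}\prod_{l=1}^k\frac{\|G_l\|}{\sqrt\nu}.
\]
Since $d\le b\nu$, the $L^p$ norm of $\|G_l\|/\sqrt\nu$ is at most $C(1+\sqrt{p/\nu})$. Hence $Y$ satisfies \eqref{eq:H}. So does $F$, because $\|\Var(Y)^{-1/2}\|\le\sqrt b$.

\medskip\noindent\emph{Setting \rm(III).}
The same argument shows that $Y$ satisfies \eqref{eq:H}. Put $B=Df(\hS)[A_\theta]$. The gradient of $Y_\theta$ is $2\nu^{-1/2}S^{1/2}BS^{1/2}X$, so
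\[
\|DY_\theta\|_2^2=4\tr(SB\hS B)\ge4\lambda_{\min}(S)\lambda_{\min}(\hS)\|B\|_2^2 .
\]
In an eigenbasis of $\hS$, the map $Df(\hS)$ multiplies each entry by a first divided difference of $f$. If the spectrum of $\hS$ lies in $J$, then $\|B\|_2\ge\min_J|f'|\,\|\theta\|_2$, and so $DY\,DY^\top\succeq cI_n$. By Remark~\ref{rem:trunc}, $Y$ satisfies \eqref{eq:N}.

This event also has probability at least $c$ for every $\nu$. Indeed, it contains the event that all singular values of $X/\sqrt\nu$ lie in $[1/(4b),3]$, which has positive probability for each of the finitely many pairs $(d,\nu)$ with $\nu$ bounded.

It remains to show that $cI_n\preceq\Var(Y)\preceq CI_n$, for then $F$ inherits \eqref{eq:H} and \eqref{eq:N}. The upper bound follows from the Poincar\'e inequality. For the lower bound, let $\theta$ be a unit vector, and let $e_m$ be the squared norm of the $m$-th Wiener chaos component of $Y_\theta$. By the Cauchy--Schwarz inequality,
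\[
c\le\big(\EE\|DY_\theta\|_2^2\big)^2=\Big(\sum_{m\ge1}me_m\Big)^2\le\Var(Y_\theta)\sum_{m\ge1}m^2e_m .
\]
The last sum equals $\EE\|DY_\theta\|_2^2+\EE\|D^2Y_\theta[G_1]\|_2^2$, which is at most $C$ by \eqref{eq:H}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:block}]
Here $n=k(k+1)/2$ and $\rho_4\le k^2/\nu\le\eta$. By Theorem~\ref{thm:main} with $K=3$, it suffices to prove that
\begin{equation}\label{eq:goal}
c\,\mathfrak s-C\eta\le\|\kappa_3\|_2\le C(\mathfrak s+\eta).
\end{equation}

Let $V=XX^\top/\nu$ and $\Xi=\sqrt\nu\,(V-I_d)$. Let $\mathcal J$ be the map on $\mathcal S^d$ that multiplies the $(i,j)$ entry by $f[s_i,s_j]\sqrt{s_is_j}$. Both $\mathcal J$ and $\mathcal J^{-1}$ have norm at most $C$, and they commute with restriction to a principal submatrix. Define
\[
\Psi(V)=\mathcal J^{-1}f(S^{1/2}VS^{1/2})-V,\qquad R=\sqrt\nu\,\{\Psi(V)-\EE\Psi(V)\}.
\]
The vector $F$ is the image of the $\mathcal I\times\mathcal I$ block of $\Xi+R$ under a linear map that is bounded and has a bounded inverse. It is thus enough to prove \eqref{eq:goal} for the third cumulant of that block.

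The Daleckii--Krein formulas for the first two derivatives of a matrix function (see \cite{Bhatia}) give $D\Psi(I_d)=0$ and
\begin{equation}\label{eq:DK}
\big(D^2\Psi(I_d)[A,A]\big)_{il}=2\sum_j\frac{s_jf[s_i,s_j,s_l]}{f[s_i,s_l]}A_{ij}A_{jl}.
\end{equation}
By Lemma~\ref{lem:matrix}, both $\|D\Psi\|$ and $\dn{D^2\Psi}$ are bounded, and
\begin{equation}\label{eq:Psi}
\|D\Psi(V)\|+\dn{D^2\Psi(V)-D^2\Psi(I_d)}\le C\|V-I_d\| .
\end{equation}
In every fixed $L^p$, we have $\|V-I_d\|=O(\sqrt{d/\nu})$ and $\|X\|=O(\sqrt\nu)$. The chain rule therefore gives, in every fixed $L^p$,
\begin{equation}\label{eq:sizes}
\|D\Xi\|=O(1),\qquad \|DR\|=O(\sqrt{d/\nu}),\qquad \dn{D^2\Xi}+\dn{D^2R}=O(\nu^{-1/2}).
\end{equation}

Expand the third cumulant of $\Xi+R$ by trilinearity. We estimate the resulting forms in the norm $\dn{\cdot}$, beginning with those that contain $R$ at least twice. For centered scalar fields, two applications of \eqref{eq:cov} give
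\[
\EE[\varphi_1\varphi_2\varphi_3]
=\EE\big\langle\mathcal RD\langle\mathcal RD\varphi_1,D\varphi_2\rangle,D\varphi_3\big\rangle
+\EE\big\langle\mathcal RD\langle\mathcal RD\varphi_1,D\varphi_3\rangle,D\varphi_2\big\rangle .
\]
Each term is an average of contractions of one second derivative with the two other first derivatives. If $R$ occurs at least twice, then one of these first derivatives is $DR$. By \eqref{eq:sizes}, Lemma~\ref{lem:diamond}(a) and H\"older's inequality, such forms have norm $O(\sqrt d/\nu)$.

For the remaining forms, put $q_A=\tr(A\Xi)$ for $A\in\mathcal S^d$. Gaussian integration by parts gives $\EE[q_A\psi]=\nu^{-1/2}\EE\,D\psi[AX]$, and direct differentiation gives $Dq_B[AX]=q_{AB+BA}+2\sqrt\nu\tr(AB)$. Hence, for centered $\psi$,
\begin{equation}\label{eq:qq}
\EE[q_Aq_B\psi]=\frac1\nu\,\EE\big\{D^2\psi[AX,BX]+D\psi[(2AB+BA)X]\big\}.
\end{equation}
In particular, $\EE q_A^3=8\nu^{-1/2}\tr(A^3)$.

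Now take $\psi=\tr(A'R)$, and view \eqref{eq:qq} as a form in $(A,B,A')$. By Lemma~\ref{lem:diamond}(c), the first derivative term has norm at most $C\nu^{-1}\EE[\|DR\|\,\|X\|]=O(\sqrt d/\nu)$. For the second derivative term,
\[
D^2R[AX,BX]=\sqrt\nu\,\big\{D^2\Psi(V)[AV+VA,\,BV+VB]+D\Psi(V)[AVB+BVA]\big\}.
\]
By \eqref{eq:Psi} and Lemma~\ref{lem:diamond}, the form \eqref{eq:qq} therefore equals $4\nu^{-1/2}\tr(A'D^2\Psi(I_d)[A,B])$, up to an error of norm $O(\sqrt d/\nu)$.

There are three forms that contain $R$ exactly once. Using \eqref{eq:DK} and symmetrizing in the indices, we conclude that the third cumulant of $\Xi+R$ is
\[
T(A,B,A')=\frac8{\sqrt\nu}\sum_{i,j,l}\tau_f(s_i,s_j,s_l)\,A_{ij}B_{jl}A'_{li},
\]
up to a form whose $\diamond$-norm is $O(\sqrt d/\nu)$. After restriction to the block, this error has Hilbert--Schmidt norm at most $Cn^{3/4}\sqrt d/\nu\le C\eta$, by Lemma~\ref{lem:diamond}(b).

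Finally, let $E_{ij}=E_{ji}$ denote the standard orthonormal basis of $\mathcal S^d$. The only basis triples on which $T$ can be nonzero are $(E_{ij},E_{jl},E_{li})$, and distinct $(i,j,l)$ give distinct triples. The value there is $8\nu^{-1/2}\tau_f(s_i,s_j,s_l)$ times a number in $[2^{-3/2},1]$. The restriction of $T$ to the block thus has Hilbert--Schmidt norm between $2^{3/2}\mathfrak s$ and $8\mathfrak s$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:WH}]
Let $f$ be the cube root, and put $p_{xy}=x^2+xy+y^2$. Then
\[
f[x^3,y^3]=\frac1{p_{xy}},\qquad f[x^3,y^3,z^3]=-\frac{x+y+z}{p_{xy}p_{yz}p_{zx}} .
\]
Substituting and expanding gives
\begin{equation}\label{eq:cube}
\tau_f(x^3,y^3,z^3)=\frac{3x^2y^2z^2-x^3y^3-y^3z^3-z^3x^3}{p_{xy}p_{yz}p_{zx}} .
\end{equation}
By the inequality of arithmetic and geometric means, this vanishes for positive $x,y,z$ exactly when $x=y=z$. Part (a) follows from Theorem~\ref{thm:block} with $k=d$.

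In part (b), sufficiency is given by Corollary~\ref{cor:law}. For necessity, let $J_0$ be an open interval in the limiting support, and suppose that $\tau_f$ vanishes on $J_0^3$. Then $\tau_f(x,x,x)=1+3xf''(x)/(2f'(x))=0$, so $f$ is an affine function of $x^{1/3}$ on $J_0$. Affine changes of $f$ leave $\tau_f$ unchanged, so this contradicts \eqref{eq:cube}.

By continuity, $|\tau_f|$ is therefore bounded below on a product of three disjoint open subintervals of $J_0$. For large $d$, each subinterval contains at least a fixed positive fraction of the eigenvalues of $S$. Suppose that $d^3/\nu$ stays bounded away from zero along a subsequence. For a small fixed $\varepsilon>0$, form $\mathcal I$ by choosing $\lfloor\varepsilon\nu^{1/3}\rfloor$ eigenvalues from each subinterval. Then $\mathfrak s$ stays bounded away from zero, while $\eta=O(\sqrt{d/\nu})\to0$.

By Theorem~\ref{thm:block}, this block stays at a positive distance from every normal law. The same is true of the whole matrix, since a block of a normal matrix is normal.
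\end{proof}

\appendix
\section{Technical computations}\label{sec:tech}

The first lemma collects the properties of the norm \eqref{eq:diamond}. Part (c) is the source of the exponent $3/4$.

\begin{lemma}\label{lem:diamond}
\begin{itemize}
\item[\rm(a)] We have $\dn{T\bullet U}\le\dn T\dn U$. In particular, composing one argument of $T$ with a linear map $M$ multiplies $\dn T$ by at most $\|M\|$.
\item[\rm(b)] If $T$ is an $m$-linear form on $\R^n$, then $\|T\|_2\le n^{m/4}\dn T$.
\item[\rm(c)] Let $R_1,\dots,R_m$, with $m\ge2$, be linear maps from Euclidean spaces into spaces of real matrices of compatible sizes, equipped with the Hilbert--Schmidt norm. If $T(v_1,\dots,v_m)=\tr\{(R_1v_1)\cdots(R_mv_m)\}$, then $\dn T\le\prod_j\|R_j\|$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:diamond}]
(a) By symmetry, suppose that the free argument in \eqref{eq:diamond} belongs to $T$. Insert the given maps $M_j$ in the uncontracted arguments of $U$. This produces a linear map into the space being contracted, with Schatten $4$-norm at most $\dn U\prod\|M_j\|_4$. Insert that map in the contracted argument of $T$, and apply \eqref{eq:diamond} to $T$.

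(b) Take every $M_j$ equal to $I_n$, so that $\|M_j\|_4=n^{1/4}$. The map $T_1(M)$ has rank at most $n$. Hence
\[
\|T\|_2=\|T_1(M)\|_2\le n^{1/4}\|T_1(M)\|_4\le n^{m/4}\dn T .
\]

(c) Suppose that a linear map $M$ sends the standard basis vectors to matrices $B_i$. With $\otimes$ denoting the Kronecker product,
\[
\|M\|_4^4=\sum_{i,i'}\langle B_i,B_{i'}\rangle^2=\Big\|\sum_iB_i\otimes B_i\Big\|_2^2 .
\]
By cyclicity of the trace, we may assume that the free argument is the last one. Put $B^{(j)}_i=R_jM_je_i$ and $\Phi_j=\sum_iB^{(j)}_i\otimes B^{(j)}_i$. Let $P$ be the linear map that sends $e_{i_1}\otimes\dots\otimes e_{i_{m-1}}$ to the product $B^{(1)}_{i_1}\cdots B^{(m-1)}_{i_{m-1}}$. The sum of the Kronecker squares of these products is $\Phi_1\cdots\Phi_{m-1}$. Therefore
\[
\|P\|_4^4=\|\Phi_1\cdots\Phi_{m-1}\|_2^2\le\prod_{j<m}\|\Phi_j\|_2^2=\prod_{j<m}\|R_jM_j\|_4^4 .
\]
The map $T_m(M)$ is $P$ followed by transposition and by the adjoint of $R_m$. This gives the claim.
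\end{proof}

Combined with the standard Fourier representation of a matrix function, part (c) bounds all its derivatives.

\begin{lemma}\label{lem:matrix}
Let $\varphi\in C_c^\infty(\R)$, $j\ge1$ and $k\ge0$. For symmetric matrices $H,B_1,\dots,B_k$ of any common size, the form
\[
(A,V_1,\dots,V_j)\longmapsto\tr\big\{A\,D^{j+k}\varphi(H)[V_1,\dots,V_j,B_1,\dots,B_k]\big\}
\]
has $\diamond$-norm at most $C_{j,k,\varphi}\prod_l\|B_l\|$. In particular, $\dn{D^j\varphi(H)-D^j\varphi(H')}\le C_{j,\varphi}\|H-H'\|$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:matrix}]
Write $\varphi(x)=\int\widehat\varphi(t)e^{\mathrm itx}\rd t$, where $\widehat\varphi$ decreases rapidly, and put $m=j+k$. Duhamel's formula gives
\[
D^m(e^{\mathrm itH})[U_1,\dots,U_m]=(\mathrm it)^m\sum_\pi\int e^{\mathrm itu_0H}U_{\pi(1)}e^{\mathrm itu_1H}\cdots U_{\pi(m)}e^{\mathrm itu_mH}\,\rd u .
\]
The sum is over permutations. The integral is over the simplex $\{u_i\ge0,\ \sum_iu_i=1\}$, which has volume $1/m!$.

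The exponentials are unitary. Our form is therefore a mixture, of total weight $\int|t|^m|\widehat\varphi(t)|\,\rd t$, of forms
\[
\operatorname{Re}\tr\{AC_0V_{\pi(1)}C_1\cdots V_{\pi(j)}C_j\},
\]
where the complex matrices $C_i$ satisfy $\prod_i\|C_i\|\le\prod_l\|B_l\|$. Represent complex matrices by real matrices of twice the size. This preserves products and operator norms, multiplies Hilbert--Schmidt norms by $\sqrt2$, and turns $\operatorname{Re}\tr$ into half the trace. Lemma~\ref{lem:diamond}(c) now applies.

The last assertion follows by taking $k=1$ and integrating along the segment from $H'$ to $H$.
\end{proof}

We next record how sizes, as defined in Section~\ref{sec:proofs}, behave. For a field $U=(U_l)_{l\le N}$ with values in $\R^N\otimes E$, let $D^*U(x)=\sum_l\{x_lU_l(x)-\partial_lU_l(x)\}$. This is the adjoint of $D$ under $\gamma_N$.

\begin{lemma}\label{lem:size}
\begin{itemize}
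\item[\rm(a)] A bilinear map of norm at most one sends fields of sizes $\alpha$ and $\beta$ to a field of size $\alpha\beta$.
\item[\rm(b)] If $T$ has size $\alpha$, then so does $P_tT$, uniformly in $t$.
\item[\rm(c)] For fields with values in Euclidean spaces, both $D$ and $D^*$ preserve the Euclidean size.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:size}]
Part (a) follows from the Leibniz rule and H\"older's inequality. Part (b) follows from $D^kP_t=e^{-kt}P_tD^k$ and Jensen's inequality.

For (c), note that
\[
\|D^kT(x)\|_2^2=\EE\big\|D^kT(x)[G_1,\dots,G_k]\big\|_2^2 .
\]
By hypercontractivity, the $L^p$ norms of the random variable on the right are comparable, with constants depending only on $k$ and $p$. Having Euclidean size $\alpha$ is thus equivalent to the bounds $\|T\|_{k,p}\le C_{k,p}\,\alpha$ for all the Gaussian Sobolev norms
\[
\|T\|_{k,p}=\sum_{l\le k}\big\|\,\|D^lT\|_2\big\|_{L^p}.
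\]
This proves the assertion for $D$. For $D^*$, we use Meyer's inequality $\|D^*U\|_{k,p}\le C_{k,p}\|U\|_{k+1,p}$, valid for $1<p<\infty$, see \cite[Proposition~1.5.7]{Nualart}. It holds for Hilbert-valued functions on an infinite-dimensional Gaussian space, so its constants do not depend on $N$ or on $\dim E$.
\end{proof}

The following estimate is what allows us to work in total variation. It holds down to $t=0$, and its constant does not involve the dimension.

\begin{lemma}\label{lem:ibp}
Assume \eqref{eq:H}, and fix $k\ge1$. Let $T$ be a field of $k$-tensors on $\R^n$ that has Euclidean size $\alpha$ and vanishes on $\Omega=\{\lambda_{\min}(\sigma)<a/4\}$. Then, for every $h\in C_c^\infty(\R^n)$ with $|h|\le1$,
\[
\big|\EE\langle T,\nabla^kQ_th(F)\rangle\big|\le C\alpha e^{-kt},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ibp}]
With $Z\sim\gamma_n$, Mehler's formula gives
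\[
\nabla^kQ_th(y)=\frac{e^{-kt}}{(1-e^{-2t})^{k/2}}\,\EE\big[h(e^{-t}y+\sqrt{1-e^{-2t}}\,Z)\,H_k(Z)\big].
\]
By Bessel's inequality, the expectation has Euclidean norm at most $\sqrt{k!}$. This settles the case $t\ge1$.

For $t<1$, put $g=Q_th$. Where $\sigma$ is invertible, put $U=DF^\top\sigma^{-1}$, so that $U^\top D(\psi\circ F)=\nabla\psi(F)$ for every smooth $\psi$. Let $UT$ be the field obtained by applying $U$ to one index of $T$, extended by zero on $\Omega$. It is smooth, because the open set $\Omega$ contains every point where $\sigma$ is singular.

Outside $\Omega$, we have $\|\sigma^{-1}\|\le4/a$. There, the operator norm of any derivative of $U$ in the directions $G_1,G_2,\dots$ is bounded by a polynomial in the operator norms of the corresponding derivatives of $DF$. By \eqref{eq:H} with $j=1$, the field $UT$ therefore has Euclidean size $\alpha$. Moreover,
\[
\EE\langle T,\nabla^kg(F)\rangle=\EE\big\langle UT,D(\nabla^{k-1}g\circ F)\big\rangle=\EE\big\langle D^*(UT),\nabla^{k-1}g(F)\big\rangle .
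\]
The field $D^*(UT)$ vanishes on $\Omega$, and it has Euclidean size $\alpha$ by Lemma~\ref{lem:size}(c). After $k$ such steps we reach $\EE[T'g(F)]$, where $T'$ is a scalar field of size $\alpha$. Since $|g|\le1$, this is at most $C\alpha$ in absolute value.
\end{proof}

Finally, the Malliavin matrix is automatically nondegenerate when $n$ is at most a small multiple of $\nu$.

\begin{lemma}\label{lem:nondeg}
Assume \eqref{eq:H} and $\Var(F(X))=I_n$. There are $c,a>0$, depending only on $L_{1,0}$ and $L_{2,0}$, such that \eqref{eq:N} holds whenever $n\le c\nu$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:nondeg}]
The Poincar\'e inequality gives $\EE\sigma\succeq I_n$. For a unit vector $\theta$, put $\psi=\theta^\top\sigma\theta$. Its gradient has norm at most $2\dn{D^2F}\|DF\|$. By \eqref{eq:H}, this is at most $C\nu^{-1/2}$ in $L^p$ for $p\le\nu$.

We use the Maurey--Pisier inequality \cite{Pisier},
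\[
\|\psi-\EE\psi\|_{L^p}\le C\sqrt p\,\big\|\,\|D\psi\|_2\big\|_{L^p},\qquad p\ge1,
\]
with $p=c_1\nu$ for a small constant $c_1$. The condition $1\le n\le c\nu$ ensures that $p\ge1$ when $c\le c_1$. Markov's inequality gives $\PP(|\psi-\EE\psi|>1/4)\le e^{-c_1\nu}$.

The norm of the symmetric matrix $\sigma-\EE\sigma$ is at most twice the maximum of $|\psi-\EE\psi|$ over a $1/4$-net of the sphere, and such a net exists with at most $9^n$ points. For $c$ small enough, it follows that
\[
\PP\big(\lambda_{\min}(\sigma)<1/2\big)\le9^ne^{-c_1\nu}\le e^{-c_1\nu/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{BBH} M.~Brennan, G.~Bresler, B.~Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv:2103.14011 (2021).

\bibitem{BDER} S.~Bubeck, J.~Ding, R.~Eldan, M.~Z.~R\'acz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503--532.

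\bibitem{Chatterjee} S.~Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, Probab. Theory Related Fields 143 (2009) 1--40.

\bibitem{CW} D.~Ch\'etelat, M.~T.~Wells, The middle-scale asymptotics of Wishart matrices, Ann. Statist. 47 (2019) 2639--2670.

\bibitem{DS} K.~R.~Davidson, S.~J.~Szarek, Local operator theory, random matrices and Banach spaces, in: \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{Fathi} M.~Fathi, Higher-order Stein kernels for Gaussian approximation, Studia Math. 256 (2021) 241--258.

\bibitem{GO} R.~E.~Gaunt, F.~Ouimet, Stein's method for the symmetric matrix normal distribution with an application to the approximation of the Wishart law, arXiv:2606.28678 (2026).

\bibitem{JL} T.~Jiang, D.~Li, Approximation of rectangular beta-Laguerre ensembles and large deviations, J. Theoret. Probab. 28 (2015) 804--847.

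\bibitem{Koltchinskii} V.~Koltchinskii, Asymptotically efficient estimation of smooth functionals of covariance operators, J. Eur. Math. Soc. 23 (2021) 765--843.

\bibitem{LNP} M.~Ledoux, I.~Nourdin, G.~Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015) 256--306.

\bibitem{MM} E.~S.~Meckes, M.~W.~Meckes, Random matrices with prescribed eigenvalues and expectation values for random quantum states, Trans. Amer. Math. Soc. 373 (2020) 5141--5170.

\bibitem{Meyer} R.~A.~Meyer, A non-asymptotic bound on the TV distance between a Wishart matrix and an appropriately scaled GOE matrix, arXiv:2606.16018 (2026).

\bibitem{Mikulincer} D.~Mikulincer, A CLT in Stein's distance for generalized Wishart matrices and higher-order tensors, Int. Math. Res. Not. 2022 (10) 7839--7872.

\bibitem{NPcum} I.~Nourdin, G.~Peccati, Cumulants on the Wiener space, J. Funct. Anal. 258 (2010) 3775--3791.

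\bibitem{NPopt} I.~Nourdin, G.~Peccati, The optimal fourth moment theorem, Proc. Amer. Math. Soc. 143 (2015) 3123--3133.

\bibitem{NPR} I.~Nourdin, G.~Peccati, G.~Reinert, Second order Poincar\'e inequalities and CLTs on Wiener space, J. Funct. Anal. 257 (2009) 593--609.

\bibitem{NZ} I.~Nourdin, G.~Zheng, Asymptotic behavior of large Gaussian correlated Wishart matrices, J. Theoret. Probab. 35 (2022) 2239--2268.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, Berlin, 2006.

\bibitem{ORS} S.~O'Rourke, D.~Renfrew, A.~Soshnikov, Fluctuations of matrix entries of regular functions of sample covariance random matrices, Theory Probab. Appl. 58 (2014) 615--639.

\bibitem{Ouimet} F.~Ouimet, A symmetric matrix-variate normal local approximation for the Wishart distribution and some applications, J. Multivariate Anal. 189 (2022) 104923; arXiv:2104.04882.

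\bibitem{Pisier} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, in: \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{RR} M.~Z.~R\'acz, J.~Richey, A smooth transition from Wishart to GOE, J. Theoret. Probab. 32 (2019) 898--906.

\bibitem{Rivin} I.~Rivin, Counting cycles and finite dimensional $L^p$ norms, Adv. in Appl. Math. 29 (2002) 647--662.

\bibitem{WH} E.~B.~Wilson, M.~M.~Hilferty, The distribution of chi-square, Proc. Natl. Acad. Sci. USA 17 (1931) 684--688.

\end{thebibliography}
\end{document}
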